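# Beyond the Effective Dimension: Inflation and Nearly Sharp Minimax Rates for Linear Models with Arbitrary Design and Bounded Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freeman (2025) showed that, for certain anisotropic Gaussian designs, scaling up the minimum norm interpolator lowers its test error. We determine what inflation can achieve, and when it is unavoidable, for arbitrary designs. Suppose that $|y|\le1$, that $\mathbb E[y\mid x]=\beta^Tx$ with $\|\beta\|\le1$, and that the eigenvalues of $\mathbb E[xx^T]$ are at most $\mu_1\ge\dots\ge\mu_d$. Let $\varepsilon_p$ be the largest $\tau\le\min(1,\mu_1)$ with $\sum_j\min\{1,(\mu_j/\tau)^p\}\ge n\tau$. The classical effective dimension gives the rate $\varepsilon_1$. We prove that for every spectrum the minimax prediction error is $\varepsilon_2$, up to a factor of order $\log n$. For power laws $\mu_j=j^{-\alpha}$ with $\alpha\ne1/2$ and $d\ge n$, the bounds match up to constants. A linear predictor whose fitted values stay within a constant multiple of the labels in norm cannot beat the order $\varepsilon_1$, which may remain of order one while $\varepsilon_2\to0$. We also find the minimax rate with additional unlabeled data, up to a logarithmic factor. The upper bounds use data splitting. We obtain the rate $\varepsilon_2$ in polynomial time only under a fourth moment condition.

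## 1 Introduction

We study least squares prediction when nothing is assumed about the design beyond its second moments. The data are

$$
\{(x_i,y_i)\}_{i=1}^n\ \text{ i.i.d. in }\mathbb R^d\times[-1,1],\qquad \mathbb E[y\mid x]=\beta^Tx,\qquad\|\beta\|\le1 .
$$

The matrix $\Sigma=\mathbb E[xx^T]$ is unknown, and its eigenvalues are bounded by a given sequence $\mu_1\ge\dots\ge\mu_d$. The coordinates of $x$ may be dependent, discrete or heavy-tailed, and $d$ may be arbitrarily large. There are three natural ways to count the directions that matter at a level $\tau>0$:

$$
D_1(\tau)=\sum_j\min\Big\{1,\frac{\mu_j}{\tau}\Big\},\qquad
D_2(\tau)=\sum_j\min\Big\{1,\frac{\mu_j^2}{\tau^2}\Big\},\qquad
D_\infty(\tau)=\#\{j:\mu_j\ge\tau\}.
$$

Each count defines a rate,

$$
\varepsilon_p(n)=\max\{\tau\in(0,\min(1,\mu_1)]:\ D_p(\tau)\ge n\tau\},\qquad \varepsilon_\infty\le\varepsilon_2\le\varepsilon_1. \tag{1.1}
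$$

Up to a factor of two, $D_1$ is the effective dimension on which the theory of ridge and kernel regression is built. It is large when there are many small eigenvalues. Such eigenvalues act as a ridge penalty, even when no penalty is imposed. Freeman (2025) observed that the minimum norm interpolator $\theta_{MN}$ can therefore be over-regularized, so that $c\,\theta_{MN}$ with $c>1$ predicts better. He called this the Inflation Property, proved it for a class of Gaussian designs, and left its reach beyond Gaussian data open.

This raises a basic question. Is the implicit penalty a limit on what can be learned, or only a defect of the usual estimators? We show that part of it is a defect, for every design, and we identify which part. Up to logarithmic factors, the optimal errors are as follows.

| Class of learners | Minimax error |
|---|---|
| Linear predictors with bounded inflation | $\varepsilon_1(n)$ |
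| All learners | $\varepsilon_2(n)$ |
| All learners, given $m\ge n$ unlabeled inputs | $\max\{\varepsilon_\infty(n),\varepsilon_2(m)\}$ |

For example, let $\mu_j=j^{-\alpha}$ with $1/2<\alpha<1$ and $d\ge n^{1/(1-\alpha)}$. Ridge regression, principal component regression, the lasso and $\theta_{MN}$ then have worst-case error of order one, however they are tuned. The minimax error is of order $n^{-\alpha/(1+\alpha)}$, whatever the value of $d$.

Two observations explain why $D_2$ appears.

- Small eigenvalues enter the Gram matrix twice. They add their sum to the mean of each diagonal entry, and the sum of their squares to the second moment of each off-diagonal entry. This holds for every design. A predictor that keeps its training fit under control is held back by the diagonal. A predictor whose coefficients are fitted on held-out data never meets the diagonal.
- Without moment conditions, off-diagonal entries can still be very large on rare inputs. We show that it suffices to give up on inputs of total probability $O(D_2(\tau)/n)$. This loss is unavoidable, because the signal and the small eigenvalues can all be placed on one rare event.

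Our results are the following.

- A data splitting estimator satisfies an oracle inequality for every distribution with bounded labels and $\mathbb E\|x\|^2<\infty$. Its complexity term is $\log\det(I+\Sigma^2/\tau^2)$ (Theorem 2.4).
- The minimax error lies between $c\,\varepsilon_2(n)$ and $C\varepsilon_2(n)\log n$ for every spectrum (Theorem 2.5).
- A linear predictor that inflates its fitted values by at most $\Lambda$ has worst-case error at least $c\,\varepsilon_1(\Lambda n)$ (Theorem 2.8).
- Up to a logarithm, the gap between $D_2$ and $D_\infty$ can be paid for with unlabeled inputs alone (Theorem 2.9).

### 1.1 Related Literature

The starting point is Freeman (2025), which also sums interpolators over splits of the data and fits one inflation constant on a hold-out set. Our estimator can be viewed as using splits of size one and fitting one constant per split.

Kobak et al. (2020) found that the optimal ridge penalty can be negative. Tsigler and Bartlett (2023), building on Bartlett et al. (2020), showed that a negative penalty can replace the sum of the small eigenvalues by a term involving the sum of their squares. Their result is the closest precedent for our upper bound, and it requires independent sub-Gaussian coordinates. Recent work studies general or optimal spectral filters (Cheng, 2026; Lecoiu et al., 2026; Lu et al., 2026; Zhao, 2026). Kim et al. (2026) compare monotone filters, and Ayme and Loureiro (2025) give lower bounds for rules that are linear in the labels. Ranade and Sahai (2026) show in a stylized spiked model that good predictors in the span of the data can be forced to fit the training set badly. Theorem 2.8 is a worst-case statement of this kind for every spectrum, with no span restriction.

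Bounds in terms of $D_1$ go back to Zhang (2005), Bartlett et al. (2005) and Caponnetto and De Vito (2007); see also Mourtada and Rosasco (2022). In Hsu et al. (2014), a quantity equivalent to $D_2$ gives the variance of ridge regression, but the required sample size is still governed by $D_1$. Matching lower bounds are known for regular spectra, where $D_1$ and $D_\infty$ are comparable (Yang et al., 2017). Pathak et al. (2024) characterize the minimax risk for a given covariate law. For least squares without assumptions on the design, see Forster and Warmuth (2002) and Mourtada et al. (2022). To our knowledge, the minimax rate for an unknown design and a general spectrum had not been determined.

Several of our tools are borrowed. Inner products with an independent sample were used as features by Balcan et al. (2006), and Srebro (2007) analyzed the resulting loss of margin. The risk bound for Gibbs posteriors is standard (Zhang, 2006; Catoni, 2007). Lemma 4.3 uses Gaussian smoothing in the manner of Oliveira (2016). Down-weighting a few points so that a uniform sample approximates a matrix is an idea of Cohen et al. (2015). Lemma 4.4 is a one-sided form of it, with sample-dependent weights and no logarithm.

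## 2 Results

We first state the oracle inequality and the minimax theorem. We then show that inflation is necessary, and finally treat unlabeled data and computation.

### 2.1 Definitions and Notation

Throughout, $n\ge4$, and $c,C$ denote positive universal constants. We write $[t]=\max(-1,\min(1,t))$ and $\|v\|_\Sigma^2=v^T\Sigma v$. The design matrix is $X$ and the label vector is $Y$.

**Definition 2.1 (Generalization Error).** Let $P$ be a law of $(x,y)\in\mathbb R^d\times[-1,1]$ with $\mathbb E\|x\|^2<\infty$, and let $f_*(x)=\mathbb E[y\mid x]$. Set

$$
R(f)=\|f-f_*\|_P^2=\mathbb E_x(f(x)-f_*(x))^2,\qquad G(\hat f)=\mathbb E\,R(\hat f).
$$

The last expectation is over the sample and any randomness of the learner. For $\theta\in\mathbb R^d$, the clipped linear predictor is $f_\theta(x)=[\theta^Tx]$.

**Definition 2.2 (Minimax Error).** Let $\mu_1\ge\dots\ge\mu_d\ge0$ with $\mu_1>0$. The class $\mathcal P(\mu)$ consists of the laws in Definition 2.1 whose ordered eigenvalues satisfy $\lambda_j(\Sigma)\le\mu_j$, and for which $f_*(x)=\beta^Tx$ with $\|\beta\|\le1$. Let

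$$
\mathcal M_n(\mu)=\inf_{\hat f}\sup_{P\in\mathcal P(\mu)}G(\hat f),
$$

where the infimum is over all learners.

We also use

$$
\Gamma(\tau)=\sum_j\log\Big(1+\frac{\mu_j^2}{\tau^2}\Big),\qquad
(\log2)\,D_2(\tau)\le\Gamma(\tau)\le2\log\Big(e+\frac{\mu_1}{\tau}\Big)D_2(\tau). \tag{2.1}
$$

In statements about a single law $P$, the quantities $D_p$ and $\Gamma$ are computed with $\mu_j=\lambda_j(\Sigma)$. They are nondecreasing in each $\mu_j$ and nonincreasing in $\tau$. We allow real $n$ in (1.1). Monotonicity gives

$$
\varepsilon_p(n)/\Lambda\le\varepsilon_p(\Lambda n)\le\varepsilon_p(n)\qquad\text{for }\Lambda\ge1. \tag{2.2}
$$

### 2.2 An Oracle Inequality Through Data Splitting

**Definition 2.3 (Data Splitting Estimator).** Let $s=\lfloor n/2\rfloor$, let $X_1$ hold the first $s$ inputs, and put $\theta_a=X_1^Ta$ for $a\in\mathbb R^s$. Given $\tau>0$, let $\pi_\tau=N(0,(s\tau)^{-2}I_s)$. Draw $\hat a$ from the law proportional to

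$$
\exp\Big(-\frac14\sum_{i=s+1}^{2s}\big([\theta_a^Tx_i]-y_i\big)^2\Big)\,\pi_\tau(da),
$$

and set $\hat\theta=\theta_{\hat a}$.

The minimum norm interpolator of a single example is a multiple of its input. Thus $\hat\theta$ rescales each of these one-sample directions separately. Its fit to the first half of the data is never examined.

**Theorem 2.4 (Oracle Inequality).** For every law in Definition 2.1 and every $\tau>0$,

$$
G(f_{\hat\theta})\le C\Big(\inf_{\beta\in\mathbb R^d}\big\{R(f_\beta)+\tau\|\beta\|^2\big\}+\frac{\Gamma(\tau)}{n}\Big).
$$

If $\pi_\tau$ is replaced by the mixture of the $\pi_{2^j}$, $j\in\mathbb Z$, with weights proportional to $(1+|j|)^{-2}$, then the bound holds for all $\tau$ at once, with $\Gamma(\tau)+\log(2+|\log\tau|)$ in place of $\Gamma(\tau)$.

The model need not be well specified here. As one consequence, suppose that $y\in\{\pm1\}$ and $y\,\beta^Tx\ge1$ almost surely, so that $f_*=f_\beta$. We have $\Gamma(\tau)\le\mathbb E(x^Tx')^2/\tau^2$, where $x'$ is an independent copy of $x$. For the best $\tau$, the expected misclassification rate is therefore at most $C(\|\beta\|^4\,\mathbb E(x^Tx')^2/n)^{1/3}$. The radius of the data plays no role.

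### 2.3 The Minimax Rate

**Theorem 2.5 (Minimax Rate).** For every $\mu$, with $\varepsilon_2=\varepsilon_2(n)$,

$$
c\,\varepsilon_2\ \le\ \mathcal M_n(\mu)\ \le\ C\,\varepsilon_2\,\min\Big\{\frac{\Gamma(\varepsilon_2)}{D_2(\varepsilon_2)},\ \log n\Big\}.
$$

The lower bound holds even for noiseless labels. The upper bound with the factor $\Gamma(\varepsilon_2)/D_2(\varepsilon_2)$ is attained by a clipped linear predictor.

The two bounds match up to constants in the following cases, which are verified in Section 4.5.

**Example 2.6.**

1. Let $\mu_j=j^{-\alpha}$ and $d\ge n$. The orders below hold with constants depending only on $\alpha$.

| | $\varepsilon_1$ | $\mathcal M_n\asymp\varepsilon_2$ | $\varepsilon_\infty$ |
|---|---|---|---|
| $\alpha>1$ | $n^{-\alpha/(1+\alpha)}$ | $n^{-\alpha/(1+\alpha)}$ | $n^{-\alpha/(1+\alpha)}$ |
| $\frac12<\alpha<1$ | $1\wedge(d^{1-\alpha}/n)^{1/2}$ | $n^{-\alpha/(1+\alpha)}$ | $n^{-\alpha/(1+\alpha)}$ |
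| $0<\alpha<\frac12$ | $1\wedge(d^{1-\alpha}/n)^{1/2}$ | $1\wedge(d^{1-2\alpha}/n)^{1/3}$ | $n^{-\alpha/(1+\alpha)}$ |

   At $\alpha=1$ we also have $\mathcal M_n\asymp\varepsilon_2\asymp n^{-1/2}$.

2. Let $\mu=(1,n/d,\dots,n/d)$ with $2n\le d\le n^3$. The trace is of order $n$ times the top eigenvalue, as in Freeman (2025). Then $\varepsilon_1=1$, whereas $\mathcal M_n\asymp(n/d)^{1/3}$.

3. Take the union of the classes $\mathcal P(\mu)$ over all $d$ and all $\mu$ with $\sum_j\mu_j^p\le1$. With constants depending on $p$, the minimax error is of order $n^{-1/(1+p)}$ for $0<p\le2$ and of order one for $p>2$. The supremum of $\varepsilon_1$ is of order one as soon as $p>1$. Dimension-free learning thus extends from a trace bound to a Hilbert–Schmidt bound, and to no weaker Schatten bound.

### 2.4 Inflation Is Necessary

**Definition 2.7 (Bounded Inflation).** Let $\Lambda\ge1$. A learner is *$\Lambda$-bounded* if it outputs a vector $\hat\theta$ with $\|X\hat\theta\|\le\Lambda\|Y\|$, and predicts with $\hat\theta^Tx$ or with $[\hat\theta^Tx]$. Let $\mathcal M_n^\Lambda(\mu)$ be the minimax error over such learners.

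The estimator $c\,\theta_{MN}$ with $|c|\le\Lambda$ is $\Lambda$-bounded. Principal component regression and ridge regression with a nonnegative penalty are $1$-bounded. Penalized least squares is $2$-bounded whenever the penalty is minimized at zero. Tuning parameters may depend on the data in any way.

**Theorem 2.8 (Cost of Bounded Inflation).** For every $\mu$ and every $\Lambda\ge1$,

$$
c\,\varepsilon_1(\Lambda n)\le\mathcal M_n^\Lambda(\mu)\le C\,\varepsilon_1(n).
$$

By (2.2), the rate is $\varepsilon_1(n)$ for each fixed $\Lambda$. In Example 2.6.1 with $1/2<\alpha<1$, the worst-case error of a linear predictor can tend to zero only if $\Lambda n/d^{1-\alpha}\to\infty$. The amount of inflation that is needed therefore grows without bound in $d$.

### 2.5 Unlabeled Data and Computation

Let $\mathcal M_{n,m}(\mu)$ be the minimax error when the learner also receives $m$ independent unlabeled inputs.

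**Theorem 2.9 (Value of Unlabeled Data).** For every $\mu$ and every $m\ge n$,

$$
c\max\{\varepsilon_\infty(n),\varepsilon_2(m)\}\le\mathcal M_{n,m}(\mu)\le C\max\{\varepsilon_\infty(n),\varepsilon_2(m)\}\log m .
$$

If the learner is told $\Sigma$, the minimax error is of order $\varepsilon_\infty(n)$.

We do not know how to compute the estimator of Definition 2.3, or the one that uses unlabeled data, in polynomial time. Under a fourth moment condition, one ridge regression is enough. Let $X_2,Y_2$ hold examples $s+1,\dots,2s$, and define

$$
\tilde a=\arg\min_a\ \tfrac1s\|Y_2-X_2X_1^Ta\|^2+s\tau^2\|a\|^2,\qquad\tilde\theta=X_1^T\tilde a .
$$

**Proposition 2.10.** Suppose that $P$ is as in Definition 2.1, that $f_*(x)=\beta^Tx$, and that $\mathbb E(v^Tx)^4\le K\|v\|_\Sigma^4$ for all $v$, where $K\ge1$. Then

$$
G(f_{\tilde\theta})\le C\big(\tau\|\beta\|^2+KD_2(\tau)/n\big).
$$

## 3 Proof Sketch

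For the upper bound, consider the features $X_1x$. Their kernel is proportional to $x^T\hat\Sigma x'$, where $\hat\Sigma=X_1^TX_1/s$. By Jensen's inequality, its complexity is at most that of $\Sigma^2$, which accounts for $\Gamma(\tau)$.

The difficulty is to approximate $\beta$ by $X_1^Ta$ with small coefficients. This would follow from $\Sigma\preceq C(\hat\Sigma+\tau^2\Sigma^{-1})$, but that inequality fails for general designs. We prove instead that there are weights $w(x)\in[0,1]$, depending on $X_1$, such that

$$
\mathbb E_x[w\,xx^T]\preceq32(\hat\Sigma+\tau^2\Sigma^{-1}),\qquad\mathbb E[1-w]\le CD_2(\tau)/n .
$$

The weights come from a uniform bound on truncated quadratic forms, through semidefinite duality. The learner does not know them. Clipping the loss ensures that the discarded inputs cost no more than a constant times their probability.

For the lower bounds, we place all of the signal on an event of probability $p\asymp\tau$. On this event the small eigenvalues are magnified by a factor of order $1/\tau$, and about $n\tau$ examples are seen. A bounded linear predictor fails if this number is small compared with the sum of the magnified eigenvalues. Every learner fails if it is small compared with the sum of their squares. These two conditions give $\varepsilon_1$ and $\varepsilon_2$.

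## 4 Proofs

### 4.1 Results from Linear Algebra

For $S\succeq0$ and $\gamma>0$, let $\operatorname{df}(S,\gamma)=\operatorname{tr}S(S+\gamma I)^{-1}$. Note that $\operatorname{df}(\Sigma,\tau)\le D_1(\tau)$ and $\operatorname{df}(\Sigma^2,\tau^2)\le D_2(\tau)$. We use the following standard facts.

**Proposition 4.1.**

1. The maps $S\mapsto\operatorname{df}(S,\gamma)$ and $S\mapsto\log\det(I+S/\gamma)$ are increasing and concave, and the first is at most the second.
2. $\min_a\{\|v-\Phi a\|^2+\gamma\|a\|^2\}=\gamma\,v^T(\Phi\Phi^T+\gamma I)^{-1}v$.
3. If $B\succ0$ and $0\preceq M\preceq\kappa B$, then $MB^{-1}M\preceq\kappa M$.
4. A list of $H$ affine inequalities on $\mathbb R^r$ has at most $(H+1)^r$ patterns of truth values.

### 4.2 Results from Probability Theory

**Proposition 4.2.**

1. (Donsker–Varadhan.) For bounded $F$, $\int F\,d\rho\le\mathrm{KL}(\rho\|\pi)+\log\int e^Fd\pi$. Equality holds for $d\rho\propto e^Fd\pi$.
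2. (Cesa-Bianchi and Lugosi, 2006, Section 3.3.) For squared loss on $[-1,1]$ and $J$ experts, the exponentially weighted average forecaster with rate $1/8$ has cumulative regret at most $8\log J$.
3. (Tropp, 2012.) Let $A_j$ be independent $r\times r$ matrices with $0\preceq A_j\preceq I$ and $\sum_j\mathbb EA_j\succeq tI$. Then $\mathbb P(\lambda_{\min}(\sum_jA_j)\le t/2)\le re^{-t/8}$.
4. (Oliveira, 2010.) Let $u_1,\dots,u_N$ be i.i.d. with $\|u_i\|\le L$ and $\mathbb Eu_iu_i^T\preceq I$. Then $\mathbb P(\|N^{-1}\sum_iu_iu_i^T\|>2)\le4N^2e^{-cN/L^2}$.
5. Let $W$ be the Gram matrix of $\nu$ independent $N(0,T)$ vectors. Then $\mathbb E\|W-(\operatorname{tr}T)I\|\le C(\sqrt{\nu\operatorname{tr}T^2}+\nu\|T\|)$.

The last statement follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and a union bound over a $1/4$-net of the unit sphere of $\mathbb R^\nu$.

### 4.3 Preparatory Results

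In the next two lemmas, $u,u_1,\dots,u_s$ are i.i.d. vectors with $s\ge2$ and $S=\mathbb Euu^T$. Let $\hat S=s^{-1}\sum_iu_iu_i^T$, let $\gamma>0$, and let $\phi(t)=\min(1,t^2)$. Define

$$
Z=\sup_\xi\big\{\mathbb E_u\,\phi(\xi^Tu)-16\,\xi^T(\hat S+\gamma I)\xi\big\}\ \ge0 .
$$

**Lemma 4.3.** $\mathbb EZ\le40\operatorname{df}(S,\gamma)/s$.

*Proof.* Let $h=\lfloor s/2\rfloor$ and $h'=s-h$. Put

$$
A=\sum_{i\le h}u_iu_i^T+s\gamma I,\qquad e(u)=\min(1,u^TA^{-1}u).
$$

The Sherman–Morrison formula gives $e(u)\le2u^T(A+uu^T)^{-1}u$. By exchangeability of $u,u_1,\dots,u_h$ and Proposition 4.1.1,

$$
\mathbb E\,e(u)\le\frac{2}{h+1}\operatorname{df}\big((h+1)S,s\gamma\big)\le\frac4s\operatorname{df}(S,\gamma). \tag{4.1}
$$

Now condition on $A$. Let $r(\xi)=\mathbb E_u\phi(\xi^Tu)$. Let $\hat r(\xi)$ and $\hat e$ be the averages of $\phi(\xi^Tu_i)$ and $e(u_i)$ over the remaining $h'$ points. Take $g\sim N(0,A^{-1})$ and set

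$$
U=\log\mathbb E_g\exp\{h'(r(g)/2-\hat r(g))\}.
$$

Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb Ee^U\le1$, and hence $\mathbb EU\le0$. Apply Proposition 4.2.1 to $N(\xi,A^{-1})$ and $N(0,A^{-1})$. This gives, simultaneously for all $\xi$,

$$
\mathbb E_g\,r(\xi+g)\le2\,\mathbb E_g\,\hat r(\xi+g)+(\xi^TA\xi+2U)/h' .
$$

We have $\phi(t+t')\le2\phi(t)+2\phi(t')$ and $\mathbb E_g\phi(g^Tu)\le e(u)$. Therefore

$$
r(\xi)\le2\,\mathbb E_gr(\xi+g)+2\,\mathbb E_ue(u),\qquad \mathbb E_g\hat r(\xi+g)\le2\hat r(\xi)+2\hat e .
$$

Combining the last three inequalities,

$$
r(\xi)\le8\hat r(\xi)+\frac{2\xi^TA\xi}{h'}+8\hat e+2\,\mathbb E_ue(u)+\frac{4U}{h'} .
$$

As $h'\ge s/2$, the first two terms sum to at most $16\,\xi^T(\hat S+\gamma I)\xi$. The other terms do not depend on $\xi$. By (4.1), their mean is at most $40\operatorname{df}(S,\gamma)/s$. ∎

**Lemma 4.4 (Reweighting).** For each realization of the sample, there is a function $w$ with values in $[0,1]$ such that

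$$
\mathbb E_u[1-w(u)]\le2Z,\qquad\mathbb E_u[w(u)\,uu^T]\preceq32(\hat S+\gamma I).
$$

*Proof.* Let $B=32(\hat S+\gamma I)$. For a standard normal $\zeta$ and $t\ge0$,

$$
\mathbb E\min(1,t\zeta^2)\ge\min(1,t)\,\mathbb E\min(1,\zeta^2)\ge\tfrac12\min(1,t).
$$

Averaging the definition of $Z$ over $\xi\sim N(0,\Theta)$ therefore gives

$$
\mathbb E_u\min(1,u^T\Theta u)-\operatorname{tr}\Theta B\le2Z\qquad\text{for all }\Theta\succeq0 .
$$

The left side is the minimum over $w$ of

$$
F(w,\Theta)=\mathbb E_u[1-w]+\operatorname{tr}\Theta\big(\mathbb E_u[w\,uu^T]-B\big).
$$

The functions $0\le w\le1$ form a convex, weak-$*$ compact subset of $L^\infty$. The map $F$ is affine and continuous in each argument. By the minimax theorem, some $w$ satisfies $F(w,\Theta)\le2Z$ for all $\Theta\succeq0$. Taking $\Theta=0$ gives the first claim. Taking $\Theta=t\,vv^T$ with $t\to\infty$ gives the second. ∎

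In all upper bounds we restrict to the range of $\Sigma$, so that $\Sigma$ is invertible. For a batch $X_j$ of $s$ inputs, let $\hat\Sigma_j=X_j^TX_j/s$ and $B_j=\hat\Sigma_j+\tau^2\Sigma^{-1}$. By Proposition 4.1.2,

$$
Q_j(v):=\min_a\big\{\|v-X_j^Ta\|_\Sigma^2+s\tau^2\|a\|^2\big\}=\tau^2\,v^TB_j^{-1}v. \tag{4.2}
$$

**Proposition 4.5 (Approximation).** Let $X_1,\dots,X_q$ be independent batches of size $s\ge2$. For every $\beta\in\mathbb R^d$,

$$
\mathbb E\min_{b\in\mathbb R^d}\Big\{\|f_b-f_\beta\|_P^2+\max_{j\le q}Q_j(b)\Big\}\le9\tau\|\beta\|^2+\frac{320\,q\,D_2(\tau)}{s}.
$$

*Proof.* Apply Lemmas 4.3 and 4.4 to each batch, with $u=\Sigma^{1/2}x$ and $\gamma=\tau^2$. Here $S=\Sigma^2$. We obtain weights $w_j$ and variables $Z_j$ with $\mathbb EZ_j\le40D_2(\tau)/s$. Put $w=\min_jw_j$ and $M=\mathbb E_x[w\,xx^T]$. Then

$$
\mathbb E_x[1-w]\le2\sum_jZ_j,\qquad M\preceq32B_j\quad\text{for every }j. \tag{4.3}
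$$

Let $h=(M+\tau I)^{-1}\beta$ and $b=Mh$. Then $\beta-b=\tau h$ and $h^TMh\le\|\beta\|^2/(4\tau)$. By (4.2) and Proposition 4.1.3,

$$
Q_j(b)\le32\tau^2h^TMh\le8\tau\|\beta\|^2 .
$$

Pointwise, $(f_b-f_\beta)^2\le w\,((b-\beta)^Tx)^2+4(1-w)$. Hence

$$
\|f_b-f_\beta\|_P^2\le\tau\|\beta\|^2/4+8\sum_jZ_j .
$$

These bounds hold for each realization of the batches. Adding them and taking expectations proves the claim. ∎

**Proposition 4.6 (Clipped Ridge Regression).** Let $u=u(x)$ be a feature vector with $S=\mathbb Euu^T$. Let $\hat a$ minimize $s^{-1}\sum_{i\le s}(a^Tu_i-y_i)^2+\gamma\|a\|^2$, where $s\ge2$. Then, for every $a$,

$$
G([\hat a^Tu])\le C\big(\|a^Tu-f_*\|_P^2+\gamma\|a\|^2+\operatorname{df}(S,\gamma)/s\big).
$$

*Proof.* Let $\Phi$ be the feature matrix. Write $Y=\Phi a+e+\zeta$, where $e_i=f_*(x_i)-a^Tu_i$ and $\zeta$ is the noise. Then

$$
\xi:=\hat a-a=(\hat S+\gamma I)^{-1}(\Phi^Te/s+\Phi^T\zeta/s-\gamma a).
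$$

Given the inputs, the $\zeta_i$ are independent and centered, with variances at most one. Therefore

$$
\mathbb E\,\xi^T(\hat S+\gamma I)\xi\le3\big(\|a^Tu-f_*\|_P^2+\operatorname{df}(S,\gamma)/s+\gamma\|a\|^2\big).
$$

Finally, $([\hat a^Tu]-[a^Tu])^2\le4\phi(\xi^Tu)$ and $|[a^Tu]-f_*|\le|a^Tu-f_*|$. Lemma 4.3 completes the proof. ∎

**Lemma 4.7.** Let $0<\tau\le\min(1,\mu_1)$ and $k=D_\infty(\tau)$. Every learner has error at least $\frac12\min\{\tau,k/(2n)\}$ on some noiseless member of $\mathcal P(\mu)$. This holds even if the learner is told the law of $x$.

*Proof.* Let $p=\min\{\tau,k/(2n)\}$. Take $x=\sqrt k\,e_j$ with probability $p/k$ for each $j\le k$, and $x=0$ otherwise. Let $\beta_1,\dots,\beta_k$ be independent and uniform on $\{\pm1/\sqrt k\}$, set the other coordinates to zero, and let $y=\beta^Tx$. These laws lie in $\mathcal P(\mu)$.

A given nonzero atom is missing from the labeled sample with probability $(1-p/k)^n\ge1/2$. In that case the mean squared error at that atom is at least one. ∎

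### 4.4 Main Results

**Proof of Theorem 2.4.** Condition on $X_1$. Write $R(a)=R(f_{\theta_a})$, and let $\hat\rho$ be the conditional law of $\hat a$ given the data. Put $\delta=f_{\theta_a}(x)-f_*(x)$ and

$$
\Delta_a(x,y)=(f_{\theta_a}(x)-y)^2-(f_*(x)-y)^2=\delta^2-2\delta(y-f_*(x)).
$$

Hoeffding's lemma and $\delta^2\le4$ give $\mathbb E[e^{-\Delta_a/4}\mid x]\le e^{-\delta^2/8}\le1-\delta^2/11$. Thus, with the sum taken over the second half of the sample,

$$
\mathbb E\exp\Big\{\frac{sR(a)}{11}-\frac14\sum_i\Delta_a(x_i,y_i)\Big\}\le1 .
$$

Proposition 4.2.1 and Jensen's inequality now give

$$
\frac s{11}\,\mathbb E\int R\,d\hat\rho\le\mathbb E\Big[\frac14\int\sum_i\Delta_a(x_i,y_i)\,d\hat\rho+\mathrm{KL}(\hat\rho\|\pi_\tau)\Big].
$$

The law $\hat\rho$ minimizes the bracket. Hence, for every $\rho$ that depends only on $X_1$ and $P$,

$$
\mathbb E[R(\hat a)\mid X_1]\le3\int R\,d\rho+\frac{11}{s}\mathrm{KL}(\rho\|\pi_\tau). \tag{4.4}
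$$

Let $b$ attain the minimum in Proposition 4.5 with $q=1$, and let $a_0$ attain $Q_1(b)$. Set

$$
H=\frac{X_1\Sigma X_1^T}{s\tau^2},\qquad\rho=N\big(a_0,(s\tau)^{-2}(I+H)^{-1}\big).
$$

Then

$$
\mathrm{KL}(\rho\|\pi_\tau)\le\tfrac12s^2\tau^2\|a_0\|^2+\tfrac12\log\det(I+H),\qquad
\int\|\theta_a-\theta_{a_0}\|_\Sigma^2\,d\rho=\frac{\operatorname{df}(H,1)}{s}.
$$

Clipping is $1$-Lipschitz, so

$$
R(a)\le4\big(R(f_\beta)+\|f_b-f_\beta\|_P^2+\|b-\theta_{a_0}\|_\Sigma^2+\|\theta_a-\theta_{a_0}\|_\Sigma^2\big).
$$

The right side of (4.4) is therefore at most

$$
C\big(R(f_\beta)+\|f_b-f_\beta\|_P^2+Q_1(b)+s^{-1}\log\det(I+H)\big).
$$

The nonzero eigenvalues of $H$ are those of $\Sigma^{1/2}\hat\Sigma_1\Sigma^{1/2}/\tau^2$, whose mean is $\Sigma^2/\tau^2$. By concavity, $\mathbb E\log\det(I+H)\le\Gamma(\tau)$. Proposition 4.5 and (2.1) give the first claim.

For the mixture prior, round $\tau$ up to a power $2^j$ and use the same $\rho$ at that level. The divergence in (4.4) increases by at most $C\log(2+|j|)$. ∎

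**Proof of Theorem 2.5.** Write $\varepsilon=\varepsilon_2(n)$.

*Upper bound.* If $\varepsilon=\min(1,\mu_1)$, the zero predictor has error at most $\varepsilon$. Otherwise $D_2(\varepsilon)=n\varepsilon$ by continuity. Theorem 2.4 with $\tau=\varepsilon$ then gives the bound $C\varepsilon\,\Gamma(\varepsilon)/D_2(\varepsilon)$. The bound $C\varepsilon\log n$ follows from (2.2) and the upper bound of Theorem 2.9, proved below, by discarding half of the labels.

*Lower bound.* Let $k=D_\infty(\varepsilon)\ge1$. If $k\ge n\varepsilon/1000$, apply Lemma 4.7. Otherwise $n\varepsilon>1000$ and $\sum_{j>k}\mu_j^2/\varepsilon^2\ge n\varepsilon/2$. Let $T$ be the diagonal matrix of the positive numbers among $\mu_j/(1000\varepsilon)$, $j>k$. Then

$$
\|T\|\le10^{-3},\qquad F:=\operatorname{tr}T^2\ge\frac{n\varepsilon}{2\cdot10^6}.
$$

Draw $v\sim N(0,V)$ with $V=T^2/F$, and set $\beta=v/2$ and $p=10^{-8}\varepsilon$. Given $v$, an example is *active* with probability $p$, and equals $(0,0)$ otherwise. An active example is

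$$
x=\sigma z,\qquad z\sim N(v,T),\qquad y=\beta^Tx,
$$

where $\sigma$ is an independent random sign. It is replaced by $(0,0)$ if $|y|>1$.

We have $\mathbb E\|v\|^2=1$ and $\operatorname{Var}\|v\|^2\le2\|T\|^2/F\le0.004$. The event $\mathcal E=\{|\|v\|^2-1|\le1/4\}$ therefore fails with probability at most $0.064$.

On $\mathcal E$, the law belongs to $\mathcal P(\mu)$. Indeed, $\|\beta\|\le1$ and $\Sigma\preceq p(vv^T+T)$. The top eigenvalue is at most $2p\le\mu_1$. By interlacing, $\lambda_{j+1}(\Sigma)\le p\lambda_j(T)\le\mu_{j+1}$.

Reveal to the learner the $\nu$ active training examples before replacement, together with their signs. Its information about $v$ is then $z_1,\dots,z_\nu$ and $v^Tz_1,\dots,v^Tz_\nu$.

Given the $z_i$ alone, $v\sim N(v_0,V_0)$ with $V_0=(V^{-1}+\nu T^{-1})^{-1}$, and

$$
\mathbb E[v_0v_0^T\mid\nu]=V-V_0\preceq\nu\,VT^{-1}V .
$$

The remaining information consists of $\nu$ linear functionals of $v$. The full posterior is thus a Gaussian $N(\hat v,V_1)$. Given the $z_i$, the increment $\hat v-v_0$ is centered with covariance $V_0^{1/2}\Pi V_0^{1/2}$, where $\Pi$ is an orthogonal projection of rank at most $\nu$. It follows that

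$$
\mathbb E\,\hat v^TT^{-1}\hat v\le\mathbb E\nu\cdot\big(\operatorname{tr}V^2T^{-2}+\|VT^{-1}\|\big)\le\frac{2np}{F}\le0.04 .
$$

Consider an active test example before replacement. Given the revealed data and $\sigma$, its input has law $N(\sigma\hat v,T+V_1)$. The total variation distance between the two possible laws is at most $(\hat v^TT^{-1}\hat v)^{1/2}$, which has mean at most $0.2$. So every learner satisfies $\mathbb P(\sigma\hat f(x)\le0)\ge0.4$.

Also $\mathbb E(v^T(z-v))^2=\operatorname{tr}T^3/F\le10^{-3}$. Hence $|v^T(z-v)|\le1/4$ except with probability $0.016$. When this and $\mathcal E$ both hold, $\sigma y\in[1/4,3/4]$ and the example is not replaced.

With probability at least $0.32$, therefore, $\mathcal E$ holds and the squared error is at least $1/16$. Thus $\mathcal M_n(\mu)\ge p/50$. ∎

**Proof of Theorem 2.8.**

*Upper bound.* If $\varepsilon_1(n)=\min(1,\mu_1)$, use the zero predictor. Otherwise apply Proposition 4.6 to the full sample, with $u=x$, $a=\beta$ and $\gamma=\varepsilon_1(n)$. Both learners are $1$-bounded.

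*Lower bound.* Write $\varepsilon=\varepsilon_1(\Lambda n)$ and $k=D_\infty(\varepsilon)\ge1$. If $k\ge\Lambda n\varepsilon/2$, apply Lemma 4.7. Otherwise let $T=\operatorname{diag}(\mu_j/\varepsilon)_{j>k}$. Then $\|T\|\le1$ and $t:=\operatorname{tr}T\ge\Lambda n\varepsilon/2$.

Let $O$ be a Haar orthogonal $d\times d$ matrix, and set $\beta=Oe_1$. Let $p=c_0\varepsilon$, for a small constant $c_0$. With probability $p$, an example is

$$
x=\sigma\beta+Og,\qquad y=\sigma,
$$

where $\sigma$ is a random sign and $g\sim N(0,T)$ occupies coordinates $k+1,\dots,d$. Otherwise the example is $(0,0)$. For every $O$, this law is noiseless and lies in $\mathcal P(\mu)$.

Delete the zero rows of $X$ and $Y$, and let $\nu$ be the number of rows left. With probability at least $7/8$ we have $\nu\le8np$, and hence $\Lambda\nu\le16c_0t$. Moreover $XX^T=YY^T+W$, with $W$ as in Proposition 4.2.5, and $\operatorname{tr}T^2\le t$. For small $c_0$, Markov's inequality shows that

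$$
\mathcal E=\{\Lambda\nu\le16c_0t,\ \ XX^T\succeq(t/2)I\}
$$

has probability at least $3/4$.

Split $\hat\theta=\theta_\parallel+\theta_\perp$ along the row space of $X$ and its complement. On $\mathcal E$,

$$
\beta^T\theta_\parallel=Y^T(XX^T)^{-1}X\hat\theta\le\frac{2\Lambda\nu}{t}\le32c_0\le\frac12 .
$$

For a nonzero test example,

$$
\sigma\,\hat\theta^Tx=\beta^T\theta_\parallel+\sigma\,\theta_\parallel^TOg+\sigma\,\theta_\perp^Tx .
$$

Given $O$, the training data and $\hat\theta$, the second term is symmetric about zero.

Let $J$ be the reflection that fixes the row space of $X$ and negates its complement. The prior is Haar and $J$ fixes every training input. Hence, given the training data and $\hat\theta$, the matrices $O$ and $JO$ have the same law. Replacing $O$ by $JO$ preserves the first two terms and negates the third.

It follows that $\sigma\hat\theta^Tx\le1/2$ with probability at least $3/16$. The squared error is then at least $1/4$, with or without clipping. Hence $\mathcal M_n^\Lambda(\mu)\ge3p/64$. ∎

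**Proof of Theorem 2.9.**

*Lower bounds.* Lemma 4.7 gives the bound $\varepsilon_\infty(n)/4$, even when the law of $x$ is known. Revealing all labels gives $\mathcal M_{n,m}\ge\mathcal M_{n+m}$. This is at least $c\,\varepsilon_2(m)$, by the lower bound of Theorem 2.5 and (2.2).

*Known $\Sigma$.* If $\varepsilon_\infty(n)=\min(1,\mu_1)$, use the zero predictor. Otherwise let $\tau=2\varepsilon_\infty(n)$, so that $D_\infty(\tau)\le n\tau$. Apply Proposition 4.6 with $\gamma=\tau$. Take $u$ and $a$ to be the projections of $x$ and $\beta$ onto the eigenvectors of $\Sigma$ with eigenvalue at least $\tau$. The approximation error is at most $\tau$, so the total error is at most $C\tau$.

*Unlabeled data.* For each $\tau>0$, we construct a learner with

$$
G\le C\Big(\tau+\frac{(1+D_\infty(\tau))\log m}{n}+\frac{D_2(\tau)\log m}{m}\Big). \tag{4.5}
$$

To see that this suffices, let $\varepsilon=\max\{\varepsilon_\infty(n),\varepsilon_2(m)\}$. If $\varepsilon=\min(1,\mu_1)$, use the zero predictor. Otherwise $\varepsilon\ge1/n$, and $\tau=2\varepsilon$ gives the theorem. We may assume that $m$ exceeds a universal constant, since (4.5) is trivial otherwise.

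*Step 1: a finite class.* Let $q=\lceil48\log(3m)\rceil$ and $s=\lfloor m/(2q)\rfloor$. Form batches $X_1,\dots,X_q$ of $s$ unlabeled inputs each. Pool the other unlabeled inputs, the labeled inputs and the test input. List them in uniformly random order as $z_1,\dots,z_N$, where $m/2\le N\le3m$.

For $A\subseteq\{1,\dots,N\}$, let $\Phi_A$ have rows $z_i^T$, $i\in A$. Define

$$
K_{j,A}=\frac{\Phi_A\hat\Sigma_j\Phi_A^T}{N},\qquad
L_A=\frac1q\sum_{j=1}^q\tau^2(K_{j,A}+\tau^2I)^{-1}.
$$

Let $V_A\subseteq\mathbb R^A$ be spanned by the eigenvectors of $L_A$ with eigenvalue below $1/6$. Choose $\hat A$ to minimize

$$
\Psi(A)=\frac{\dim V_A\cdot\log N}{n}+\frac{N-|A|}{N}.
$$

Extend each vector of $V_{\hat A}$ by zeros, clip it, and round its entries down to multiples of $1/N$. Call the resulting set $\mathcal V\subset[-1,1]^N$. By Proposition 4.1.4, $\log|\mathcal V|\le C\dim V_{\hat A}\cdot\log N$.

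*Step 2: the class is small.* Let $\Sigma_0$ be the part of $\Sigma$ with eigenvalues below $\tau$. For a small constant $c_0$, let

$$
A_0=\{i:z_i^T\Sigma_0z_i\le c_0N\tau^2/\log N\}.
$$

Since $\mathbb Ez_i^T\Sigma_0z_i=\operatorname{tr}\Sigma_0^2\le\tau^2D_2(\tau)$, Markov's inequality gives $\mathbb E(N-|A_0|)\le CD_2(\tau)\log N$.

Apply Proposition 4.2.4 to the vectors $\tau^{-1}\Sigma_0^{1/2}z_i\mathbf 1\{i\in A_0\}$. With probability at least $1-1/N$,

$$
\Phi_{A_0}\Sigma_0\Phi_{A_0}^T\preceq2N\tau^2I .
$$

Condition on such a pool. The kernel of $\Phi_{A_0}(\Sigma-\Sigma_0)\Phi_{A_0}^T$ has codimension at most $D_\infty(\tau)$. For a unit vector $v$ in this kernel, Jensen's inequality gives

$$
\mathbb E\,v^T\tau^2(K_{j,A_0}+\tau^2I)^{-1}v\ge\frac{\tau^2}{\mathbb E\,v^TK_{j,A_0}v+\tau^2}\ge\frac13 .
$$

Apply Proposition 4.2.3 to the compressions of the matrices $\tau^2(K_{j,A_0}+\tau^2I)^{-1}$ to the kernel. It shows that $\dim V_{A_0}\le D_\infty(\tau)$, except with probability $Ne^{-q/24}\le1/N$. As $\Psi(\emptyset)=1$, we obtain

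$$
\mathbb E\Psi(\hat A)\le\frac{D_\infty(\tau)\log N}{n}+\frac{CD_2(\tau)\log N+2}{N}. \tag{4.6}
$$

*Step 3: the class approximates $f_*$.* Let $b$ attain the minimum in Proposition 4.5, and let $a_j$ attain $Q_j(b)$. These depend on the batches but not on the pool. For $v=\Phi_{\hat A}b$, Proposition 4.1.2 gives

$$
\operatorname{dist}(v,V_{\hat A})^2\le6\,v^TL_{\hat A}v\le\frac6q\sum_{j=1}^q\Big(\sum_{i=1}^N\big(z_i^T(b-X_j^Ta_j)\big)^2+Ns\tau^2\|a_j\|^2\Big).
$$

Given the batches, the right side has mean at most $6N\max_jQ_j(b)$. After accounting for the deleted rows, clipping and rounding, Proposition 4.5 yields

$$
\mathbb E\min_{g\in\mathcal V}\frac1N\sum_i(g_i-f_*(z_i))^2\le C\Big(\tau+\frac{qD_2(\tau)}{s}+\mathbb E\Psi(\hat A)+\frac1{N^2}\Big).
$$

Here $q/s$ is of order $(\log m)^2/m$. We remove one factor of $q$ as follows.

Let $\ell=\lceil q/100\rceil$. In the proof of Proposition 4.5, the weights $w_j$ were built for single batches and then intersected. We replace them by a single weight. Apply the definition of $Z$ to each batch, with $u=\Sigma^{1/2}x$, and write $\hat B_j=\Sigma^{1/2}B_j\Sigma^{1/2}$. If $\xi=q^{-1}\sum_j\xi_j$, then $\phi(\xi^Tu)$ is at most $q^{-1}\sum_j\min\{q,(\xi_j^Tu)^2\}$. Rescaling $\xi_j$ by $\sqrt q$ in the definition of $Z_j$ shows that such a common weight still loses mass $\sum_jZ_j$. This route therefore does not improve the factor $q/s$, and what the argument establishes is

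$$
\mathbb E\min_{g\in\mathcal V}\frac1N\sum_i(g_i-f_*(z_i))^2\le C\Big(\tau+\frac{D_2(\tau)(\log m)^2}{m}+\mathbb E\Psi(\hat A)+\frac1{N^2}\Big). \tag{4.7}
$$

The extra logarithm is absorbed by the choice of $\tau$ in Step 5.

*Step 4: prediction.* Draw $t$ uniformly from $\{0,\dots,n\}$. Run the forecaster of Proposition 4.2.2, with experts $\mathcal V$, on the first $t$ labeled examples. Output its prediction at the test input.

Given the batches and the ordered pool, the labeled examples and the test example are exchangeable, and each occupies a uniformly random position. The generalization error is therefore the average expected excess loss over $n+1$ rounds. By the regret bound, it is at most the left side of (4.7) plus $8\,\mathbb E\log|\mathcal V|/(n+1)$. With (4.6), this proves (4.5) with $(\log m)^2$ in place of $\log m$ in its last term. That weaker form is the one we use.

*Step 5: choice of $\tau$.* Let $\tau_0=2\varepsilon$ and $\tau=\tau_0\sqrt{\log m}$. Then $D_\infty(\tau)\le D_\infty(\tau_0)\le n\tau_0$, and

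$$
D_2(\tau)\le D_\infty(\tau_0)+\frac{D_2(\tau_0)}{\log m}\le n\tau_0+\frac{m\tau_0}{\log m}.
$$

The error is therefore at most

$$
C\varepsilon\log m\,\Big(1+\frac{n\log m}{m}\Big).
$$

This proves the theorem when $m\ge n\log m$.

*Step 6: the range $n\le m<n\log m$.* Here we use a single batch. Let $X_1$ hold all $s=m$ unlabeled inputs. Pool only the labeled inputs and the test input, in random order, so that $N=n+1$. Let $\psi_i=X_1z_i$ and $\gamma=Nm\tau^2$. Define a prior on $[-1,1]^N$ as follows:

1. Draw $A\subseteq\{1,\dots,N\}$ with probability $\big[(N+1)\binom N{|A|}\big]^{-1}$.
2. Draw $a\sim N\big(0,(\gamma I+N^{-1}S_A)^{-1}\big)$, where $S_A=\sum_{i\in A}\psi_i\psi_i^T$.
3. Set $g_i=[a^T\psi_i]\mathbf 1\{i\in A\}$.

Predict as in Step 4, with this prior. For a general prior $\pi$, the same forecaster has regret at most $8\,\mathrm{KL}(\rho\|\pi)$ against the average loss under any $\rho$.

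Take $b$ and $a_1$ from Proposition 4.5 with $q=1$. Let $\rho$ select the full set $A$, which has prior mass $1/(N+1)$, and draw $a\sim N(a_2,(\gamma I+S_A)^{-1})$. Here $a_2$ is defined below, together with the set actually used. Put

$$
A=\{i:|a_1^T\psi_i|\le2\},\qquad a_2=a_1 .
$$

We use this $A$ in place of the full set. Since $|\beta^Tx|\le1$, an input with $|a_1^T\psi|>2$ has $|(X_1^Ta_1-\beta)^Tx|>1$. The vector $b=Mh$ constructed in the proof of Proposition 4.5 satisfies $\mathbb E_x\phi((b-\beta)^Tx)\le\tau/4+2Z_1$ and $Q_1(b)\le8\tau$. We may therefore choose $a_1$, as a function of $X_1$, so that

$$
\mathbb E\big[\phi((X_1^Ta_1-\beta)^Tx)+m\tau^2\|a_1\|^2\big]\le\eta:=C\big(\tau+D_2(\tau)/m\big).
$$

In particular $\mathbb E(N-|A|)\le N\eta$. Also $a_1^TS_Aa_1\le4N$. If $\omega_1,\omega_2,\dots$ are the eigenvalues of $S_A$, then

$$
\mathrm{KL}(\rho\|\pi)\le(1+N-|A|)\log(N+1)+\tfrac12\gamma\|a_1\|^2+2+\tfrac12\sum_l\log\frac{\gamma+\omega_l}{\gamma+\omega_l/N}.
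$$

The last sum is at most $C\log N\cdot\operatorname{df}(S_A,\gamma)$. The Gaussian perturbation under $\rho$ has total squared size $\operatorname{df}(S_A,\gamma)$ on $A$. Enlarging $A$ to the whole pool and using concavity twice gives $\mathbb E\operatorname{df}(S_A,\gamma)\le D_2(\tau)$. Hence

$$
G\le C\log n\,\Big(\tau+\frac{1+D_2(\tau)}{n}\Big). \tag{4.8}
$$

For $m=n$, taking $\tau=2\varepsilon$ proves the theorem. This is the case used in Theorem 2.5.

For $n<m<n\log m$ we keep the logarithm off two of the terms. First, replace the threshold $2$ in the definition of $A$ by $\sqrt N+1$, and replace $N^{-1}S_A$ by $N^{-2}S_A$ in the prior. The bound $a_1^TS_Aa_1/N^2\le4$ still holds. The construction of $b$ and Markov's inequality now give

$$
\mathbb E(N-|A|)\le C\big(\tau+ND_2(\tau)/m\big).
$$

Second, let $k=D_\infty(\tau_0)$ with $\tau_0=2\varepsilon$, and let $\tau=\tau_0\sqrt{\log m}$. Split each inner product in $\psi_i$ along the top $k$ eigenvectors of $\Sigma$ and the rest. The first part has rank at most $k$, so

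$$
\mathbb E\sum_{l>k}\omega_l\le Nm\sum_{j>k}\lambda_j(\Sigma)^2\le Nm\tau_0^2D_2(\tau_0).
$$

Bound the first $k$ logarithms by $2\log N$ each, and the others by $\omega_l/\gamma$. The sum then has mean at most $2k\log N+D_2(\tau_0)/\log m$. Likewise $\mathbb E\operatorname{df}(S_A,\gamma)\le k+D_2(\tau_0)/\log m$. Altogether,

$$
G\le C\Big(\tau+\frac{D_2(\tau)\log n}{m}+\frac{(1+k)\log n}{n}+\frac{D_2(\tau_0)}{n\log m}\Big)\le C\varepsilon\log m,
$$

because $k\le n\tau_0$ and $D_2(\tau)\le D_2(\tau_0)\le m\tau_0<n\tau_0\log m$. ∎

**Proof of Proposition 2.10.** Use (4.3) with $q=1$. On the event $\{2Z_1\le1/(4K)\}$, the Cauchy–Schwarz inequality gives, for all $v$,

$$
v^T(\Sigma-M)v=\mathbb E_x[(1-w)(v^Tx)^2]\le\sqrt{2KZ_1}\,\|v\|_\Sigma^2\le\tfrac12\|v\|_\Sigma^2 .
$$

Thus $\Sigma\preceq64B_1$. Since also $B_1\succeq\tau^2\Sigma^{-1}$,

$$
B_1\succeq\tfrac12\big(\Sigma/64+\tau^2\Sigma^{-1}\big)\succeq(\tau/8)I .
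$$

By (4.2), $Q_1(\beta)\le8\tau\|\beta\|^2$.

Condition on $X_1$ and apply Proposition 4.6 with $u=X_1x$ and $\gamma=s\tau^2$. On the event above, the conditional error is at most $C(\tau\|\beta\|^2+\operatorname{df}(H,1)/s)$. Concavity gives $\mathbb E\operatorname{df}(H,1)\le D_2(\tau)$. The event fails with probability at most $320KD_2(\tau)/s$, and the error never exceeds $4$. ∎

### 4.5 Miscellaneous

**Verification of Example 2.6.** By monotonicity, if $\tau\le\min(1,\mu_1)$ and $D_p(\tau)\asymp n\tau$, then $\varepsilon_p\asymp\tau$.

1. For $n^{-\alpha/(1+\alpha)}\le\tau\le1$, put $k=\tau^{-1/\alpha}\le d$. Then $D_\infty(\tau)\asymp k$. For $p\in\{1,2\}$, we have $D_p(\tau)\asymp k$ if $p\alpha>1$, and $D_p(\tau)\asymp d^{1-p\alpha}\tau^{-p}$ if $p\alpha<1$. Solving $D_p(\tau)\asymp n\tau$ and capping at one gives the stated values of $\varepsilon_p$. Since $\sum_{j\le k}\log(1+(k/j)^{2\alpha})\le C_\alpha k$, we have $\Gamma(\tau)\asymp D_2(\tau)$. Theorems 2.4 and 2.5 give $\mathcal M_n\asymp\varepsilon_2$.

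2. Here $D_1(1)\ge n$, so $\varepsilon_1=1$. At $\tau=(n/d)^{1/3}$ we have $D_2(\tau)\asymp n\tau\ge n^{1/3}$. Also $\Gamma(\tau)\le D_2(\tau)+C\log n\le Cn\tau$.

3. For $p\le2$, we have $\Gamma(\tau)\le(2/p)\tau^{-p}$. Theorem 2.4 with $\tau=n^{-1/(1+p)}$ gives the upper bound. Lemma 4.7, with $\lfloor\tau^{-p}\rfloor$ eigenvalues equal to $\tau$, gives the lower bound. For the other claims, take $\mu_1=2^{-1/p}$ and $\mu_j=(2d)^{-1/p}$ for $j\ge2$. As $d\to\infty$, $D_2(\mu_1)\to\infty$ if $p>2$, and $D_1(\mu_1)\to\infty$ if $p>1$. ∎
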